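# The impact of audience concentration on the approximability of influence maximization with passive viewers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Influence maximization with passive viewers asks for at most $k$ seed nodes that maximize the expected organic reach, total impressions, or patronage of the remaining users. Since seeds do not count, these objectives are non-monotone. The polynomial-time bound of Kahr, Leitner and Ljubić stays below $1-1/e-\varepsilon$ times the optimum by an additive term $k\theta_0/e$, where $\theta_0$ bounds the contribution of a single user. We give a randomized polynomial-time algorithm that halves this term for all three objectives. It also attains the ratio $1-1/e-(1-2/e)\tau-\varepsilon$, where $\tau$ is the share of the optimal value contributed by the $k$ most valuable viewers. For impressions and patronage we prove that, unless NP = RP, this ratio is optimal for every $\tau\in(0,1/2]$ and the additive term cannot be reduced to an arbitrarily small multiple of $k\theta_0$. For organic reach with all probabilities in $\{0,1\}$, we remove the additive term and obtain the optimal ratio $1-1/e$.

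**Keywords:** Influence maximization, social networks, approximation algorithms, hardness of approximation

## 1 Introduction

Most people who see a post in an online social network do not forward it, yet they are the audience that an advertiser pays for. The classical *influence maximization problem* (IMP) of Kempe et al. [12] counts only the users who forward. Kahr et al. [11] added *passive viewing events* and proposed to maximize the expected *organic reach* (variant `O`), *total impressions* (variant `T`), or *patronage* (variant `R`). Seed nodes are excluded from all three metrics, which makes them submodular but non-monotone.

Building on Nemhauser et al. [16], they obtain in polynomial time a seed set $\tilde S$ with

$$\sigma(\tilde S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}-k\theta_0/e, \tag{1}$$

see [11, Theorem 8 and Corollaries 4 and 5]. Here, $\theta_0=1$ for `O` and `R`, and $\theta_0$ is the maximum indegree for `T`.

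General methods do not close the gap to $1-1/e$. For non-negative submodular functions under a cardinality constraint, Buchbinder and Feldman [5] achieve $0.401$, and value oracle algorithms cannot exceed $8/17$, see Feldman and Kuhnle [8]. The algorithm of Sviridenko et al. [19], applied to $\sigma(S)+\theta_0|S|$ with cost $\theta_0|S|$, again loses $k\theta_0/e$. Mualem and Feldman [15] interpolate linearly between $1/e$ and $1-1/e$ in terms of the *monotonicity ratio*. That ratio is zero here, because seeding all nodes has value zero.

### 1.1 Motivation for and novelties of our bounds

**Audience concentration.** Bound (1) charges every seed for the most valuable viewer that could exist. We charge only for viewers that an optimal campaign actually has. The relevant parameter is the share $\tau$ of the optimal value that comes from the $k$ largest contributors.

**Reinvesting the budget.** Rounding a fractional value $y$ to $1-e^{-y}$ preserves the ratio $1-1/e$ for coverage and leaves some budget unused. We spend this remainder on the other nodes and show that it pays for half of the additive term.

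**Origin of the techniques.** We use reverse reachable sets (Borgs et al. [4]; see Lakhotia and Kempe [13] for LP rounding on them), a relaxation of directed cut type (Ageev et al. [1]), and pipage rounding (Ageev and Sviridenko [2]). Our rounding function is a truncated relative of the measured continuous greedy algorithm with extended stopping time (Feldman et al. [9]). The reduction uses the coverage test of Feige [6] and blank questions in the spirit of Feige and Kilian [7]. Its hub nodes are inspired by the hypergraph example of Oveis Gharan and Vondrák [17]. Section 5 uses the exchanges of Hurkens and Schrijver [10] within greedy phases, as is common for set cover, see, e.g., Athanassopoulos et al. [3].

### 1.2 Scientific contribution and outline

Let $\alpha(\tau)=1-1/e-(1-2/e)\tau$, so that $\alpha(0)=1-1/e$ and $\alpha(1/2)=1/2$. We prove the following results.

- For `O`, `T` and `R`, one randomized polynomial-time algorithm satisfies (1) with $k\theta_0/(2e)$ in place of $k\theta_0/e$. It also attains the ratio $\max\{\alpha(\tau),4/9\}-\varepsilon$ (Theorem 5 and Corollary 1).
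- For `T` and `R`, and unless NP = RP, $\alpha(\tau)$ is the exact approximation threshold for every $\tau\in(0,1/2]$. Under the same assumption, an additive loss of order $k\theta_0$ is unavoidable (Theorem 6).
- For `O` with probabilities in $\{0,1\}$, a deterministic algorithm attains $1-1/e$ without additive loss. This is optimal unless P = NP (Theorem 9).

Section 2 fixes the notation; Section 3 develops the main algorithm; Section 4 gives the hardness results; Section 5 treats deterministic propagation; Section 6 concludes; all proofs are collected in Appendix A.

## 2 Problem definition

We use the model of [11]. An instance consists of a simple directed graph $G=(V,A)$ with $n$ nodes, an integer $1\le k\le n$, and rational probabilities $0\le p^{\mathrm f}_{ij}\le p^{\mathrm v}_{ij}\le1$ for $(i,j)\in A$. For variant `R`, rational numbers $b_j,r_j>0$ are given for $j\in V$.

**Influence scenarios.** Each arc is independently an *activation arc* with probability $p^{\mathrm f}_{ij}$, a *viewing arc* with probability $p^{\mathrm v}_{ij}-p^{\mathrm f}_{ij}$, and absent otherwise. Arcs of the first two kinds are *live*. For a scenario $\omega$ with probability $p^\omega$, let $\mathcal N^-_\omega(j)$ be the set of in-neighbors of $j$ along live arcs. Let $\mathcal A^-_\omega(u)$ consist of $u$ and all nodes that reach $u$ along activation arcs. Node $u$ is *active* under seed set $S$ if $S\cap\mathcal A^-_\omega(u)\ne\emptyset$. The number of active nodes in $\mathcal N^-_\omega(j)$ is denoted by $\nu^\omega_j(S)$.

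**Objective functions.** Let $g_j(\nu)$ equal $\min\{\nu,1\}$ for `O`, $\nu$ for `T`, and $b_j\nu/(b_j\nu+r_j)$ for `R`. The *contribution* of node $j$ and the objective function are

$$\sigma_j(S)=\mathbf 1[j\notin S]\sum_\omega p^\omega g_j(\nu_j^\omega(S)),\qquad \sigma(S)=\sum_{j\in V}\sigma_j(S).$$

Note that $\sigma_j(S)\le\theta_0$. A set is *feasible* if $|S|\le k$. We write $S^*$ for an optimal seed set and assume $\mathrm{OPT}=\sigma(S^*)>0$. The *concentration* $\tau(S^*)$ is the sum of the $k$ largest values $\sigma_j(S^*)$, divided by OPT. Throughout, $a^+=\max\{a,0\}$ and $\kappa=1-1/e$. Random choices with rational probabilities count as elementary steps.

## 3 LP formulation and rounding

### 3.1 Set representation of the objective functions

All three metrics, including the nonlinear one, are mixtures of the events "$j$ is not a seed, but some node of $B$ is".

**Lemma 1.** *For each variant one can compute a number $0<C\le n\,\mathrm{OPT}$ and sample, in polynomial time, a pair $(\mathbf j,B)$ with $\mathbf j\in V$ and $B\subseteq V\setminus\{\mathbf j\}$ such that, for all $j$ and $S$,*

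$$\sigma_j(S)=C\cdot\Pr[\mathbf j=j,\ j\notin S,\ S\cap B\ne\emptyset].$$

Draw $N$ independent pairs $(j_t,B_t)$ and let $w=C/N$. Define $\hat\sigma_j(S)=w\,|\{t:j_t=j\notin S,\ S\cap B_t\neq\emptyset\}|$ and $\hat\sigma=\sum_j\hat\sigma_j$.

**Lemma 2.** *If $N\ge 2n^2(n\ln4+\ln(1/\rho))/\varepsilon_1^2$, then with probability at least $1-\rho$ all $S\subseteq V$ satisfy $\sum_j|\hat\sigma_j(S)-\sigma_j(S)|\le\varepsilon_1\mathrm{OPT}$.*

### 3.2 LP formulation

Fix a level $\theta\ge0$. Variables $y_i$ indicate seeds and variables $z_t$ indicate satisfied pairs. Variable $W_j$ is the contribution of node $j$, and $q_j$ is its excess over the level.

$$
\begin{aligned}
(\mathrm{LP}_\theta)\quad\max\quad&\kappa\sum_{j}W_j-(1-2/e)\sum_jq_j&&&&\text{(2a)}\\
\text{s.t.}\quad&\sum_iy_i\le k&&&&\text{(2b)}\\
&z_t\le\sum_{i\in B_t}y_i,\qquad z_t\le1-y_{j_t}&&\forall t&&\text{(2c)}\\
&W_j=w\sum_{t:j_t=j}z_t&&\forall j&&\text{(2d)}\\
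&W_j\le\theta(1-y_j)+q_j&&\forall j&&\text{(2e)}\\
&\mathbf y\in[0,1]^V,\quad \mathbf z,\mathbf q\ge\mathbf 0
\end{aligned}
$$

Every feasible set $S$ yields a solution with $W_j=\hat\sigma_j(S)$ and $q_j=(\hat\sigma_j(S)-\theta)^+$. The factor $1-y_j$ in (2e) is valid because seeds contribute nothing.

### 3.3 Rounding

If each node $i$ is seeded independently with probability $x_i$, the expected value of $\hat\sigma$ is

$$F(\mathbf x)=w\sum_t(1-x_{j_t})\Big(1-\prod_{i\in B_t}(1-x_i)\Big).$$

For $0\le\delta\le\delta_0:=1/(2(e-1))$ and $y\in[0,1]$, define

$$\varphi_\delta(y)=1-\exp(-\min\{(1+\delta)y,1\}),\qquad\Psi_\delta(y)=(1-\varphi_\delta(y))\,\varphi_\delta(1-y).$$

The next lemma is the core of the analysis. Part (b) compares the loss at a node with the budget saved at that node.

**Lemma 3.** *Let $0<\delta\le\delta_0$ and $\mu=\frac1{2e\delta}-\kappa\ge0$. For all $y\in[0,1]$:*

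*(a) $\Psi_\delta(y)\ge(1-y)/e$;*

*(b) $\big(\kappa(1-y)-\Psi_\delta(y)\big)^+\le \frac{y}{2e}+\mu\,(y-\varphi_\delta(y))$.*

**Lemma 4.** *Consider a solution of $(\mathrm{LP}_\theta)$ with objective value $\Lambda$.*

*(a) Let $\delta\in[0,\delta_0]$ be largest with $\sum_i\varphi_\delta(y_i)\le k$. Then $x_i=\varphi_\delta(y_i)$ gives $F(\mathbf x)\ge\Lambda-k\theta/(2e)$.*

*(b) The choice $x_i=y_i/(1+y_i)$ gives $F(\mathbf x)\ge\frac49\sum_jW_j$.*

*(c) From any rational $\mathbf x\in[0,1]^V$ with $\sum_ix_i\le k$, one can compute in polynomial time a feasible $S$ with $\hat\sigma(S)\ge F(\mathbf x)$.*

### 3.4 Worst-case bounds

The algorithm solves $(\mathrm{LP}_\theta)$ for each $\theta\in\{0,w,\dots,Nw\}$ and applies both roundings of Lemma 4. It returns the resulting set with the largest value of $\hat\sigma$.

**Theorem 5.** *For each of the variants `O`, `T`, `R` and all $\varepsilon,\rho\in(0,1)$, a feasible set $\tilde S$ can be found in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\rho)$ such that the following holds with probability at least $1-\rho$. For every optimal $S^*$ and every $\theta\ge0$,*

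$$\sigma(\tilde S)\ge\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}-\frac{k\theta}{2e}-\Big(1-\frac2e\Big)\sum_{j\in V}\big(\sigma_j(S^*)-\theta\big)^+. \tag{3}$$

*Moreover, $\sigma(\tilde S)\ge(4/9-\varepsilon)\mathrm{OPT}$.*

**Corollary 1.** *In the same event, with $\theta^*=\max_j\sigma_j(S^*)\le\theta_0$,*

$$\sigma(\tilde S)\ge(1-1/e-\varepsilon)\mathrm{OPT}-\frac{k\theta^*}{2e}\qquad\text{and}\qquad\sigma(\tilde S)\ge\big(\alpha(\tau(S^*))-\varepsilon\big)\mathrm{OPT}.$$

**Remark 1.** The first bound improves (1) on every instance. For variant `T` with viewing probabilities of 5%, the value used in the experiments of [11], we have $\theta^*\le\theta_0/20$. The additive term then shrinks by a factor of at least 40. The algorithm does not need to know $\theta^*$ or $\tau(S^*)$.

## 4 Hardness of approximation for problem variants `T` and `R`

**Theorem 6.** *Consider variant `T` or `R` and assume* NP $\ne$ RP. *No randomized polynomial-time algorithm achieves either of the following with probability at least $2/3$:*

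*(a) for fixed $\tau_0\in(0,1/2]$ and $\varepsilon>0$, the ratio $\alpha(\tau_0)+\varepsilon$ on all instances whose optimal seed sets all have concentration at most $\tau_0$;*

*(b) the value $(1-1/e-\beta)\mathrm{OPT}-\beta k\theta_0$ on all instances, where $\beta>0$ is a suitable absolute constant.*

In particular, the coefficient $1-2/e$ in (3) cannot be lowered for these variants. Otherwise the proof of Corollary 1 would contradict part (a).

**Projection games.** A *projection game* is a bipartite multigraph on $X\cup Y$, regular on each side, with label sets $\Sigma_X,\Sigma_Y$ and a map $\pi_h:\Sigma_X\to\Sigma_Y$ for each edge $h$. Its *value* is the largest fraction of edges $h=(x,y)$ with $\pi_h(\ell(x))=\ell(y)$, taken over all labelings $\ell$. Below, $(x,y)$ denotes a uniformly random edge, $D\ge2$ is a fixed integer, and $\eta=1/D$.

**Lemma 7.** *It is NP-hard to distinguish value $1$ from value at most $\eta^7$ for projection games whose label sets depend only on $D$, that satisfy $|X|\ge2D^{4+|\Sigma_Y|}|\Sigma_X||Y|$, and in which*

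$$\operatorname{Var}\big(\mathbb E[f(x)\mid y]\big)\le\eta^4\operatorname{Var}f(x)\qquad\forall f:X\to\mathbb R. \tag{4}$$

**Tests.** A *type* is a pair $(y,\chi)$ with $y\in Y$ and $\chi:\Sigma_Y\to\{1,\dots,D\}$. Let $J$ be the set of types. For an edge $h=(x,y)$ let $B(h,\chi,i)=\{(x,a):\chi(\pi_h(a))=i\}$. Each type $(y,\chi)$ has the following tests, counted with multiplicity:

- a *rooted test* $B(h,\chi,1)$ for every edge $h$ at $y$;
- a *free test* $\bigcup_{i=1}^DB(h_i,\chi,i)$ for every tuple $(h_1,\dots,h_D)$ of edges at $y$.

Lists $L(x)\subseteq\Sigma_X$ *hit* a test if it contains some $(x,a)$ with $a\in L(x)$. Let $\lambda_0$ be the fraction of all free tests that are hit. Let $\lambda(y,\chi)$ be the fraction of the rooted tests of type $(y,\chi)$ that are hit.

**Lemma 8.** *If $\mathbb E|L(x)|\le1+\eta$, then $\mathbb E\lambda\le\eta(1+\eta)$ for a uniformly random type. If, in addition, the game is as in Lemma 7 and has value at most $\eta^7$, then*

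$$\lambda_0\le\kappa+4\eta\qquad\text{and}\qquad\mathbb E\max\{1,\lambda/\eta\}\le1+6\eta.$$

In the reduction, each type is represented by *hub* nodes that can serve as seeds or as viewers. A perfect labeling concentrates all rooted impressions on an $\eta$-fraction of the hubs, so the other hubs can be seeded without loss. If the game has small value, the impressions are spread evenly, and only one of the two rewards can be collected.

## 5 An exchange heuristic for problem variant `O`

Suppose that all probabilities lie in $\{0,1\}$, so there is a single scenario. Let $\mathcal R(i)$ consist of $i$ and all nodes that view the content if $i$ is seeded. Then $\sigma(S)=|\mathcal R(S)|-|S|$, where $\mathcal R(S)=\bigcup_{i\in S}\mathcal R(i)$.

This case contains the version of the maximum domination problem of Miyano and Ono [14] that counts only dominated nodes outside $S$. The best ratios we recall for that version are $(e-1)/(e+1)$ from their work and about $0.53$ from a later paper, for which we cannot supply a reference.

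The heuristic starts with $U=V$ and an empty list, and runs phases $g=n,n-1,\dots,2$:

1. Call node $i$ a *candidate* if its set $\mathcal R(i)\cap U$ has exactly $g$ elements.
2. Build a family of candidates with pairwise disjoint sets. As long as disjointness permits, add a candidate or exchange one member for two candidates.
3. Append the members to the list and delete their sets from $U$.

It returns the first $k$ nodes of the list, or the whole list if it is shorter.

**Theorem 9.** *For variant `O` with probabilities in $\{0,1\}$, the heuristic runs in polynomial time and returns $\tilde S$ with $\sigma(\tilde S)\ge(1-1/e)\mathrm{OPT}$. No larger constant is achievable in polynomial time unless* P = NP.

## 6 Conclusions

We have halved the additive term in the worst-case bound for the three IMP variants with passive viewers. For impressions and patronage we have determined the approximation threshold at every concentration $\tau\in(0,1/2]$, assuming NP $\neq$ RP. For deterministic organic reach no additive term is needed.

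Our results do not determine the threshold for $\tau>1/2$, where they place it between $\max\{\alpha(\tau),4/9\}$ and $1/2$ for `T` and `R`. They also leave open the best coefficient of $k\theta_0$, and whether Theorem 6 extends to variant `O`. We have not optimized running times or performed computational experiments.

## A Proofs

**Proof of Lemma 1.** Let $c_{uj}=p^{\mathrm v}_{uj}g_j(1)$ and $C=\sum_{(u,j)\in A}c_{uj}$. Since $\sigma(\{u\})\ge\sum_jc_{uj}$, we have $C\le n\,\mathrm{OPT}$. Also $C>0$, because $\mathrm{OPT}>0$.

Draw an arc $(u,j)$ with probability $c_{uj}/C$, and then a scenario $\omega$ conditioned on $(u,j)$ being live. Each triple $(u,j,\omega)$ with $u\in\mathcal N^-_\omega(j)$ has probability $g_j(1)p^\omega/C$. We next choose $K\subseteq\mathcal N^-_\omega(j)$ such that

$$\Pr[j\text{ and }\omega\text{ are drawn},\ K\cap Q\ne\emptyset]=p^\omega g_j(|Q|)/C\qquad\forall Q\subseteq\mathcal N^-_\omega(j). \tag{5}$$

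For `T`, take $K=\{u\}$.

For `R`, we use the standard representation of the logit model by exponential clocks. Variant `O` is the case $b_j=1$, $r_j=0$. Each of the $m=|\mathcal N^-_\omega(j)|$ in-neighbors has an independent clock of rate $b_j$, and a further clock of rate $r_j$ stops the race. A nonempty set $Q$ contains a clock that rings before the stop with probability $b_j|Q|/(b_j|Q|+r_j)=g_j(|Q|)$.

With probability $(b_j+r_j)/(b_jm+r_j)$ we start from $K=\{u\}$ and complete the race. Otherwise we set $K=\emptyset$. To complete the race while $m'>0$ in-neighbors are outside $K$, add a uniformly random one with probability $b_jm'/(b_jm'+r_j)$, and stop otherwise. The probability of drawing $j$ and $\omega$ and starting from $u$ is $(p^\omega/C)\,b_j/(b_jm+r_j)$. This is $p^\omega/C$ times the probability that $u$ rings first, so (5) follows.

Return $j$ and $B=\bigcup_{v\in K}\mathcal A^-_\omega(v)\setminus\{j\}$. If $j\notin S$, then $S$ meets $B$ exactly when $K$ contains an active node. Apply (5) to the set of active nodes in $\mathcal N^-_\omega(j)$ and sum over $\omega$. $\square$

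**Proof of Lemma 2.** Fix $S$ and signs $s_j\in\{-1,1\}$. The sum $\sum_js_j\hat\sigma_j(S)$ is an average of $N$ independent variables in $[-C,C]$ with mean $\sum_js_j\sigma_j(S)$. By Hoeffding's inequality, it exceeds its mean by $\varepsilon_1C/n\le\varepsilon_1\mathrm{OPT}$ with probability at most $\exp(-N\varepsilon_1^2/(2n^2))$. Take a union bound over the $4^n$ choices of $S$ and the signs. $\square$

**Proof of Lemma 3.** Write $c=1+\delta$ and drop the index $\delta$. Note that $\delta_0=1/(2e\kappa)<0.3$.

(a) Let $z=1-y$. Then $e(1-\varphi(y))=\exp((cz-\delta)^+)$. If $cz\ge1$, then $e\Psi(y)\ge e^{1-\delta}\kappa=(e-1)e^{-\delta}\ge1\ge z$. If $cz\le1$, then $\varphi(z)\ge cz/(1+cz)$ and

$$c\exp((cz-\delta)^+)\ge c+(cz-\delta)^+\ge1+cz.$$

Hence $e\Psi(y)\ge z$ in this case too.

(b) Since $\varphi(y)\le cy$, the right-hand side is at least $y/(2e)-\mu\delta y=\kappa\delta y\ge0$. It therefore suffices to prove the inequality without the positive part. With $u=cy$, the two sides can be written as

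$$
\begin{aligned}
\kappa(1-y)-\Psi(y)&=\kappa(\varphi(y)-y)+(1-\varphi(y))(\kappa-\varphi(1-y)),\\
\frac y{2e}+\mu(y-\varphi(y))&=\kappa(\varphi(y)-y)+\frac{u-\varphi(y)}{2e\delta}.
\end{aligned}
$$

So we must show

$$2e\delta\,(1-\varphi(y))(\kappa-\varphi(1-y))\le u-\varphi(y). \tag{6}$$

If $u\le\delta$, then $\varphi(1-y)=\kappa$, and (6) holds because $\varphi(y)\le u$.

If $\delta\le u\le1$, then (6) reads $u-1+(1+2\delta)e^{-u}\ge2\delta e^{-\delta}$. The minimum of the left-hand side over all real $u$ is $\ln(1+2\delta)$, and $\ln(1+2\delta)\ge2\delta/(1+\delta)\ge2\delta e^{-\delta}$.

If $u\ge1$, then $\varphi(y)=\kappa$. The left-hand side of (6) is at most $2\delta\kappa\le1/e$, and the right-hand side is at least $1/e$. $\square$

**Proof of Lemma 4.** (a) Since $\varphi_0(y)<y$ for $y>0$ and $k\ge1$, we have $\sum_i\varphi_0(y_i)<k$. By continuity $\delta>0$, and either $\delta=\delta_0$ (so that $\mu=0$) or $\sum_ix_i=k$. In both cases

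$$\mu\sum_i(y_i-x_i)\le0. \tag{7}$$

Nodes with $y_j=1$ have $W_j=0$ and are omitted below. Consider a pair $t$ with $j_t=j$. By (2c) and $\sum_i\min\{a_i,1\}\ge\min\{\sum_ia_i,1\}$ for $a_i\ge0$,

$$1-\prod_{i\in B_t}(1-x_i)\ge\varphi_\delta(z_t)\ge z_t\,\frac{\varphi_\delta(1-y_j)}{1-y_j}.$$

The second step uses $z_t\le1-y_j$, the concavity of $\varphi_\delta$, and $\varphi_\delta(0)=0$. Thus $F(\mathbf x)\ge\sum_jW_j\Psi_\delta(y_j)/(1-y_j)$.

Put $m_j=(\kappa-\Psi_\delta(y_j)/(1-y_j))^+$. Lemma 3(a) gives $m_j\le1-2/e$. Using (2e),

$$\kappa\sum_jW_j-F(\mathbf x)\le\sum_jm_jW_j\le\theta\sum_j\big(\kappa(1-y_j)-\Psi_\delta(y_j)\big)^++(1-2/e)\sum_jq_j.$$

By Lemma 3(b), (2b) and (7), the first sum on the right is at most $k/(2e)$.

(b) We have $\prod_{i\in B_t}(1+y_i)\ge1+z_t$. So pair $t$ contributes at least $wz_t/((1+y_{j_t})(1+z_t))$ to $F(\mathbf x)$. The denominator is at most $9/4$, because $y_{j_t}+z_t\le1$.

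(c) This is pipage rounding [2]. Since $j_t\notin B_t$, the function $F$ is affine in each coordinate and has non-positive mixed second derivatives. It is therefore convex along lines that increase one coordinate and decrease another at the same rate. While two coordinates are fractional, move along such a line to the better endpoint. If one fractional coordinate remains, at most $k-1$ coordinates equal one, and we round it in the better direction. $\square$

**Proof of Theorem 5.** Take $\varepsilon_1=\varepsilon/3$ and condition on the event of Lemma 2. The function

$$P(\theta)=\frac{k\theta}{2e}+(1-2/e)\sum_j(\hat\sigma_j(S^*)-\theta)^+$$

is piecewise linear with breakpoints in $\{0,w,\dots,Nw\}$ and increases beyond $Nw$. Its minimum over $\theta\ge0$ is thus attained at a level that the algorithm tries. At that level, Lemma 4(a) and (c) yield

$$\hat\sigma(\tilde S)\ge\kappa\hat\sigma(S^*)-\min_{\theta\ge0}P(\theta).$$

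At level zero, $q_j=W_j$ at the optimum, so the LP maximizes $\sum_jW_j$. Lemma 4(b) and (c) then yield $\hat\sigma(\tilde S)\ge\frac49\hat\sigma(S^*)$.

Replacing $\hat\sigma_j$ by $\sigma_j$ changes each side of these bounds by at most $\varepsilon_1\mathrm{OPT}$, since $\kappa+1-2/e<1$.

It remains to handle irrational numbers. Replace the two coefficients in (2a) by close rationals, try all $\delta$ on a fine grid, round $\mathbf x$ down, and discard vectors that exceed the budget. Both sums in (2a) lie in $[0,C]$ at an optimum, $\varphi_\delta$ is 1-Lipschitz in $\delta$, and $F$ is $C$-Lipschitz in each coordinate. Precision inverse polynomial in $n/\varepsilon$ therefore loses at most $\varepsilon_1C/n\le\varepsilon_1\mathrm{OPT}$. $\square$

**Proof of Corollary 1.** For the first bound, take $\theta=\theta^*$ in (3). For the second, let $\theta$ be the $k$-th largest contribution. Then $\sum_j(\sigma_j(S^*)-\theta)^+=\tau(S^*)\mathrm{OPT}-k\theta$, and the claim follows from $1/(2e)\le1-2/e$. $\square$

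**Proof of Lemma 7.** We use two published results.

- There is $\gamma>0$ such that it is NP-hard to distinguish value $1$ from value at most $1-\gamma$ for projection games with label sets of sizes 7 and 2. This is the clause-variable game for 3SAT-5 [6].
- For fixed label sets and $\gamma'>0$, the $l$-fold product of any game of value at most $1-\gamma'$ has value at most $(1-\gamma'')^l$. Here $\gamma''>0$ depends only on $\gamma'$ and the label sets [18].

Start from the first game, and let $\Delta$ be the degree in $Y$. Replace each $y$ by $D^4$ vertices. One of them is *real* and keeps each edge of $y$, with multiplicity $|X|$. The others are *blank* and are joined to every $x$ by $\Delta$ edges, all carrying the same constant map. The new game is regular on each side and has value $1$ or at most $1-\gamma\eta^4$. A constant power of it has value $1$ or at most $\eta^7$.

In the product game, let $I$ be the set of real coordinates of $y$. It is independent of $x$ and contains each coordinate independently with probability $\eta^4$. Given $(I,x_I)$, the vertex $y$ is independent of $x$. Let $f=\sum_Kf_K$ be the orthogonal (Hoeffding) decomposition of $f$ over sets $K$ of coordinates. Then

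$$\operatorname{Var}\mathbb E[f\mid y]\le\operatorname{Var}\mathbb E[f\mid I,x_I]=\sum_{K\ne\emptyset}\eta^{4|K|}\,\mathbb Ef_K^2\le\eta^4\operatorname{Var}f.$$

Finally, replace every $x$ by equally many twins, each with all edges of $x$, until $|X|$ is large enough. This preserves the value. It also preserves (4), since averaging $f$ over twins does not increase its variance. $\square$

**Proof of Lemma 8.** Each listed label lies in a given edge's rooted test with probability $\eta$ over $\chi$. A union bound gives the first claim.

Now let the value be at most $\eta^7$. Call $x$ *heavy* if $|L(x)|>D^2$. This has probability at most $2\eta^2$. Let $L'(x)$ be empty for heavy $x$ and equal to $L(x)$ otherwise. For a random edge $h=(x,y)$ define

$$M(y)=\mathbb E\big[|L'(x)|\ \big|\ y\big],\qquad p_{y,c}=\Pr\big[c\in\pi_h(L'(x))\mid y\big].$$

Then $\sum_cp_{y,c}\le M(y)\le D^2$. Label each $x$ by a random element of $L'(x)$, if there is one, and each $y$ by a maximizer of $p_{y,c}$. In expectation this satisfies at least an $\eta^2\,\mathbb E\max_cp_{y,c}$ fraction of the edges. Hence

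$$\mathbb E\sum_cp_{y,c}^2\le D^2\,\mathbb E\max_cp_{y,c}\le\eta^3. \tag{8}$$

*Free tests.* Choose $y$ and independent edges $h_i=(x_i,y)$, $i=1,\dots,D$. By (8), the probability that some $x_i$ is heavy or that two of the sets $\pi_{h_i}(L(x_i))$ intersect is at most $2D\eta^2+D^2\eta^3=3\eta$. If these sets are disjoint, the test is missed with probability at least $(1-\eta)^{\sum_i|L(x_i)|}$ over $\chi$. Jensen's inequality gives

$$1-\lambda_0\ge(1-\eta)^{D+1}-3\eta\ge(1-2\eta)/e-3\eta\ge1/e-4\eta.$$

*Rooted tests.* We have $\operatorname{Var}|L'(x)|\le D^2\,\mathbb E|L'(x)|\le2D^2$, so (4) gives $\operatorname{Var}M\le2\eta^2$. Together with $\mathbb EM\le1+\eta$, this yields $\mathbb E(M-1)^+\le3\eta$. Moreover,

$$\lambda(y,\chi)\le\Pr[x\text{ heavy}\mid y]+\sum_{c:\chi(c)=1}p_{y,c}.$$

For fixed $y$, the last sum has mean at most $\eta M(y)$ and variance at most $\eta\sum_cp_{y,c}^2$. By (8) and the Cauchy–Schwarz inequality,

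$$\mathbb E(\lambda-\eta)^+\le2\eta^2+\sqrt{\eta\cdot\eta^3}+3\eta^2=6\eta^2.\qquad\square$$

**Proof of Theorem 6.** Fix a rational $\tau\in(0,1/2]$ and take a game from Lemma 7. Put

$$H=\lfloor\eta|X|/|J|\rfloor\ge2D^3|\Sigma_X|,\qquad k=|X|+H|J|\le(1+\eta)|X|.$$

Let $\Gamma\ge D^2k$ be a polynomially bounded common multiple of the number of free tests and the number of rooted tests. Let $d=\Gamma/|J|$ and $Z=\eta H\Gamma$. The network has the following nodes and arcs.

- There is a *label node* for every element of $X\times\Sigma_X$.
- There are $\Gamma$ *free gates* and $\Gamma$ *rooted gates*, divided equally among the tests of the respective kind. A gate receives an arc with $p^{\mathrm f}=p^{\mathrm v}=1$ from every label node in its test. All other arcs have $p^{\mathrm f}=0$.
- Each free gate has arcs with $p^{\mathrm v}=\eta(1-2\tau)$ to $H$ private *sinks*.
- Each type has $H$ *hubs*. Each of the $d$ rooted gates of that type has an arc with $p^{\mathrm v}=\tau$ to each of these hubs.
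- Each hub has arcs with $p^{\mathrm v}=\eta\tau$ to $d$ private sinks.

The maximum indegree is $d$. We first consider variant `T`. Its objective $\sigma^{\mathtt T}$ can be evaluated exactly in polynomial time here, because all $p^{\mathrm f}$ lie in $\{0,1\}$.

*Completeness.* Let $\ell$ satisfy all edges. Seed the label nodes $(x,\ell(x))$ and all hubs of the types with $\chi(\ell(y))\ne1$. These are at most $k$ nodes. All free tests are hit, and $\lambda=1$ for the $\eta$-fraction of types whose hubs are not seeded. The sinks of free gates, the sinks of hubs, and the hubs together contribute

$$Z\big((1-2\tau)+\tau(1-\eta)+\tau\big)\ge(1-\eta)Z.$$

*Soundness.* The label nodes of a feasible set $S$ define lists with $\mathbb E|L(x)|\le1+\eta$. The gates receive at most $2\Gamma D|\Sigma_X|\le\eta Z$ impressions. Seeded gates cause at most $kH\le\eta Z$ impressions. Any other gate is active only if its test is hit. Apart from these two terms, a hub accounts for at most $\eta\tau d$ impressions if it is seeded, and for at most $\tau d\lambda$ if it is not. If the game has value at most $\eta^7$, Lemma 8 gives

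$$\sigma^{\mathtt T}(S)\le Z\big((1-2\tau)\lambda_0+\tau\,\mathbb E\max\{1,\lambda/\eta\}+2\eta\big)\le(\alpha(\tau)+6\eta)Z. \tag{9}$$

*Concentration.* Consider any game and any feasible $S$. By the first claim of Lemma 8, all hubs together contribute at most $\tau(1+\eta)Z+\eta Z$. All gates contribute at most $\eta Z$, and any $k$ sinks contribute at most $k\le\eta Z$. Label nodes contribute nothing. So the $k$ largest contributions sum to at most $(\tau+4\eta)Z$.

*Variant `R`.* Set $b_j=1$ and $r_j=r:=d/\eta$ for all $j$. Since $\nu_j^\omega(S)\le d$, every node satisfies $(1-\eta)\sigma_j^{\mathtt T}\le r\sigma_j^{\mathtt R}\le\sigma_j^{\mathtt T}$. Multiply the objective of `R` by $r$. For both variants, a game of value $1$ then gives $\mathrm{OPT}\ge(1-\eta)^2Z$. Every optimal set then has concentration at most $(\tau+4\eta)/(1-\eta)^2$.

For (a), choose $\tau<\tau_0$ with $\alpha(\tau)\le\alpha(\tau_0)+\varepsilon/2$. Take $D$ so large that the concentration bound is at most $\tau_0$ and

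$$(\alpha(\tau_0)+\varepsilon)(1-\eta)^2>\alpha(\tau)+6\eta.$$

On games of value $1$, the assumed algorithm finds with probability at least $2/3$ a feasible set that violates (9). On games of value at most $\eta^7$, no such set exists. Evaluating $\sigma^{\mathtt T}$ on the output thus shows NP = RP.

For (b), take $\tau=1/2$ and $D=100$. Since $k\le2|X|\le4H|J|/\eta$, we have $kd\le4Z/\eta^2$. Hence $k\theta_0$, scaled like the objective, is at most $4Z/\eta^3$ for both variants. As $\kappa(1-\eta)^2>0.61>1/2+6\eta$, a sufficiently small absolute constant $\beta>0$ again forces a violation of (9) on games of value $1$. $\square$

**Proof of Theorem 9.** Each step within a phase enlarges the family, so the running time is polynomial. At the start of phase $g$, every set $\mathcal R(i)\cap U$ has at most $g$ elements, because no candidate could be added in the previous phase. A node listed in phase $g$ reaches exactly $g$ new nodes and raises $\sigma$ by $g-1>0$.

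Let $k^*=|S^*|$ and $s=|\mathcal R(S^*)|/k^*$, so that $\mathrm{OPT}=(s-1)k^*$. Partition $\mathcal R(S^*)$ into possibly empty parts $P_i\subseteq\mathcal R(i)$, $i\in S^*$. Let $n_g$ be the number of nodes listed in phase $g$. Let $a_g$ be the number of parts with exactly $g$ elements in $U$ at the start of that phase. For $g>n$, set $n_g=a_g=0$. Define

$$c_g=\sum_{h>g}hn_h,\qquad\varrho_g=s-c_g/k^*,\qquad d_g=g-\varrho_g.$$

Counting the elements of $\mathcal R(S^*)\cap U$ gives $sk^*-c_g\le(g-1)k^*+a_g$. That is,

$$d_g\ge1-a_g/k^*\ge0\qquad(g\ge2). \tag{10}$$

Restricted to $U$, the $a_g$ parts are pairwise disjoint sets of candidates. Each meets the set of some member of the final family. For each member, at most one of them meets that member and no other, since otherwise an exchange would be possible. Each member meets at most $g$ of them. Counting incidences gives $2a_g-n_g\le gn_g$, so $n_g\ge2a_g/(g+1)$. For $g\ge3$, this and (10) imply

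$$d_{g-1}=d_g-1+gn_g/k^*\ge d_g-1+\tfrac32(1-d_g)=\tfrac12(1-d_g). \tag{11}$$

If the list has fewer than $k^*$ nodes, all of them are returned. By (10) with $g=2$,

$$\sigma(\tilde S)\ge\tfrac23c_2+n_2\ge\tfrac23(c_2+a_2)\ge\tfrac23\mathrm{OPT}.$$

Otherwise, let $S'$ consist of the first $k^*$ listed nodes, the last of which is listed in phase $m\ge2$. With $\varrho=s-|\mathcal R(S')|/k^*$, we have $\sigma(\tilde S)\ge\sigma(S')=(s-1-\varrho)k^*$. It suffices to show $\varrho\le(s-1)/e$.

Counting the nodes of $S'$ by phase gives $1=(\varrho_m-\varrho)/m+\sum_{g>m}(\varrho_g-\varrho_{g-1})/g$. Put $f(x)=x-\lfloor x\rfloor+d_{\lfloor x\rfloor}\ge0$ and $I=\int_m^{em}f(x)x^{-2}dx$. Summation by parts and $\varrho_g\le s$ yield

$$1+\frac\varrho m=\sum_{g\ge m}\frac{\varrho_g}{g(g+1)}=\int_m^\infty\frac{\varrho_{\lfloor x\rfloor}}{x^2}\,dx\le1-I+\frac s{em}.$$

So it remains to prove $I\ge1/(em)$.

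For $m=2$, integrate only over $[2,4]$ and use (11):

$$I\ge\ln2-\tfrac7{12}+\tfrac16\big(d_2+\tfrac12d_3\big)\ge\ln2-\tfrac12>\tfrac1{2e}.$$

For $m\ge3$, summing (11) shows $\sum_{g=m}^{m+l-1}d_g\ge(l-1)/3$ for all integers $l\ge0$. By linear interpolation, $\int_m^xd_{\lfloor t\rfloor}dt\ge(x-m-1)/3$. Also $\int_m^x(t-\lfloor t\rfloor)dt\ge(x-m)/2-1/8$. Thus $\Phi(x):=\int_m^xf\ge\frac56(x-m)-\frac{11}{24}$. Integration by parts gives

$$I=\frac{\Phi(em)}{(em)^2}+\int_m^{em}\frac{2\Phi(x)}{x^3}\,dx\ge\frac{5\kappa}{6m}-\frac{11}{24m^2}\ge\frac{0.373}m>\frac1{em}.$$

For optimality, recall that maximum $k$-coverage cannot be approximated within $1-1/e+\varepsilon$, for any $\varepsilon>0$, unless P = NP [6]. Create a node for each set and each element, and join every set to its elements by arcs with $p^{\mathrm f}=0$ and $p^{\mathrm v}=1$. Then $\sigma(S)$ is at most the number of elements covered by the sets in $S$, with equality if $S$ contains only sets. $\square$
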